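\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\F{\mathbf{F}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cT{\mathcal{T}}
\def\fV{\mathfrak{V}}
\def\mB{\mathbb{B}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\rT{\mathrm{T}}
\def\one{\mathbf{1}}
\def\dv{\operatorname{div}}
\def\supp{\operatorname{supp}}

\title{Sharp Fractional Fisher Entropy Bounds for Invariant Measures\\
of Hypoelliptic Systems with Uncertain Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study invariant measures of Ito systems whose driving noise has an unknown measurable drift. For uniformly elliptic diffusion, the relative entropy rate of the noise is known to bound the Fisher relative entropy of the perturbed invariant density. We find the sharp counterpart of this bound under the parabolic H\"ormander condition, for systems with smooth coefficients of at most linear growth and a positive nominal invariant density. Along every compactly supported vector field generated by commutators of weight at most $k$, where $k\ge2$, the entropy rate bounds the squared Sobolev seminorm of order $1/k$ of the square root of the density ratio. The order cannot be increased if the field has weight exactly $k$ at a point where the dispersion matrix is nonzero. The bound follows from a nonlinear subelliptic estimate for $q$th roots, $q\ge2$, of nonnegative solutions of H\"ormander equations whose drift is $q$-integrable only with respect to the solution itself. For controllable linear systems we obtain a global estimate with an additive constant. For Langevin dynamics with additive noise and an arbitrary force, the mean square force controls exactly one third of a position derivative of the square root of the invariant density.
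\end{abstract}

\section{Introduction}

In mechanical and control systems, random disturbances usually enter through fewer channels than there are state variables. A random force acts on the velocity of a particle, and reaches its position only through the dynamics. H\"ormander's theorem \cite{H} shows that this indirect action makes the invariant probability density function (PDF) smooth, provided that the coefficients are smooth. A model of statistical uncertainty gives no such smoothness. It says only that the noise has a drift $h$ whose relative entropy rate $\gamma=\frac12\E|h|^2$ is limited, with the expectation taken over the unknown perturbed invariant measure.

Vladimirov \cite{V} studied the effect of such a drift on the ratio $r=p/p_*$ of the perturbed and nominal invariant PDFs. Under smoothness, integrability and decay assumptions, he proved that
\begin{equation}\label{V}
 \E|g^\rT\nabla\ln r|^2\le 8\gamma ,
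\end{equation}
where $g$ is the dispersion matrix. Estimates of this kind go back to Bogachev, Krylov and R\"ockner \cite{BR,BKR}. When $gg^\rT$ is uniformly positive definite, \eqref{V} bounds the Fisher relative entropy, which is a squared $H^1$ seminorm of $\sqrt r$. In the degenerate case it sees only the noise directions. For Langevin dynamics, its left-hand side vanishes for every ratio that depends on the position alone.

This paper determines what the entropy rate controls in the other directions. Give the noise vector fields weight one and the drift weight two. Suppose that the coefficients are smooth and grow at most linearly, that the parabolic H\"ormander condition holds, and that $p_*>0$. For a compactly supported vector field $Y$ generated by commutators of weight at most $k$, with $k\ge2$, we prove that
\begin{equation}\label{intro}
 \int_0^1\E_*\big(\sqrt r\circ\re^{tY}-\sqrt r\big)^2\,\frac{\rd t}{t^{1+2/k}}\le C\gamma
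\end{equation}
(Theorem~\ref{th:main}). Here $\E_*$ averages over $p_*$, and $C$ does not depend on $h$, which need only be measurable. The order $1/k$ is optimal in every such system, as soon as $Y$ has weight exactly $k$ at one point where $g\ne0$ (Theorem~\ref{th:sharp}). The source of \eqref{intro} is a local estimate for $q$th roots, $q\ge2$, of nonnegative solutions of general H\"ormander equations, stationary or not (Theorem~\ref{th:sub}).

The closest earlier results are linear. Rothschild and Stein \cite{RS} found the sharp gain of regularity for H\"ormander operators. Kinetic equations are treated by Bouchut \cite{Bo} and, more recently, in \cite{AAMN,AIN,AN}. These estimates need the perturbation flux $ph$ in a Lebesgue space, whereas $\gamma$ measures it with the unknown and possibly singular weight $1/p$. One can use $ph\in L^1$, as is done for elliptic equations in \cite{BPS}, but passing from $L^1$ increments of $p$ to $L^2$ increments of $\sqrt p$ halves the order. One can also write an equation for $\sqrt p$, but it contains the term $|g^\rT\nabla\sqrt p|^2/\sqrt p$, to which the linear estimates do not apply. In the opposite direction, linearising Theorem~\ref{th:sub} at $r=1$ returns the sharp linear estimate. For controlled Langevin dynamics, Li and Lu \cite{LL1,LL2} bound the Kullback--Leibler entropy by weighted quantities of the same type as $\gamma$. Their inequalities concern the size of the perturbation rather than its smoothness. To our knowledge, \eqref{intro} is new even for the kinetic operator.

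The proof splits the flux according to the level of the density, in the spirit of Maz'ya's truncation method \cite{M}. The part from low levels obeys a linear estimate. The main task is to control the influence of high levels on low ones. We do this through a functional which counts only pairs of points where the density differs by a factor of more than four. It is a multiplicative relative of the functional of Nguyen \cite{N}. We bound it by means of a Harnack-type inequality in which positivity is used as in Glaeser's inequality \cite{G}.

Section~\ref{sec:sys} describes the systems. Section~\ref{sec:bound} states the two estimates and derives the first from the second. Sections~\ref{sec:rep}--\ref{sec:levels} prove the second. Section~\ref{sec:sharp} establishes optimality. Sections~\ref{sec:lin} and \ref{sec:ex} give global estimates for linear and Langevin dynamics, and Section~\ref{sec:conc} concludes.

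\section{Hypoelliptic Systems with Uncertain Noise}\label{sec:sys}

As in \cite{V}, the state $X_t\in\R^n$ and the noise $W_t\in\R^m$ obey
\begin{equation}\label{sde}
 \rd X_t=f(X_t)\rd t+g(X_t)\rd W_t,\qquad \rd W_t=h(X_t)\rd t+\rd V_t ,
\end{equation}
where $V$ is a standard Wiener process. The nominal system has $h=0$. We identify vector fields with first-order differential operators. If $g_1,\dots,g_m$ are the columns of $g$, the nominal generator is
\[
 \cL_*=\frac12\sum_{j=1}^m g_j^2+g_0,\qquad g_0:=f-\frac12\sum_{j=1}^m g_j'g_j ,
\]
with $g_j'$ the Jacobian matrix. A dagger denotes the formal adjoint with respect to the Lebesgue measure.

\begin{defn}\label{def:weight}
Given smooth vector fields $Z_0,\dots,Z_m$, assign weight $2$ to $Z_0$ and weight $1$ to $Z_1,\dots,Z_m$. The weight of a product or an iterated commutator is the sum of the weights of its entries. The fields themselves count as commutators. We denote by $\fV_k$ the set of linear combinations, with smooth coefficients, of commutators of weight at most $k$, and by $\fV_k(x)$ the space of their values at $x$. The H\"ormander condition means that the commutators span the whole space at every point.
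\end{defn}

For \eqref{sde}, this definition is applied to $g_0,\dots,g_m$. Our \emph{standing assumptions} on the system are as follows.
\begin{itemize}
\item[(A1)] The maps $f$ and $g$ are infinitely differentiable and grow at most linearly.
\item[(A2)] The commutators other than $g_0$ span $\R^n$ at every point (the parabolic H\"ormander condition).
\item[(A3)] The nominal system has an invariant PDF $p_*$ whose smooth version is positive everywhere.
\end{itemize}
Under (A1) and (A2), invariant PDFs of the nominal system are smooth, and its transition density $\pi_t(x,y)$ is jointly smooth for $t>0$ \cite{H,IK}.

\begin{defn}
A Borel map $h:\R^n\to\R^m$ and a probability measure $\mu$ form an \emph{admissible pair} if
\begin{equation}\label{fpk}
 \gamma:=\frac12\int|h|^2\rd\mu<\infty,\qquad \cL_*^\dagger\mu=\dv(gh\mu),
\end{equation}
where the Fokker--Planck--Kolmogorov equation (FPKE) holds in the sense of distributions.
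\end{defn}

By the Ito formula, any stationary solution of \eqref{sde} with $\gamma<\infty$ gives an admissible pair. The number $\gamma$ is the relative entropy rate used in \cite{V}. We assume neither uniqueness of $\mu$ nor any regularity of $h$.

\section{Fractional Fisher Entropy Bound}\label{sec:bound}

Let $Y$ be a smooth compactly supported vector field with flow $\re^{tY}$. For a PDF $p$, the ratio $r:=p/p_*$ and $0<s<1$, define
\begin{equation}\label{F}
 \F_{Y,s}(p\|p_*):=\int_0^1\E_*\big(\sqrt r\circ\re^{tY}-\sqrt r\big)^2\,\frac{\rd t}{t^{1+2s}} .
\end{equation}
If $r$ is smooth and positive, then $8(1-s)\F_{Y,s}\to\int(Y\ln r)^2p\,\rd x$ as $s\to1$. Thus \eqref{F} is a Fisher relative entropy of fractional order $s$ along $Y$.

\begin{thm}\label{th:main}
Suppose (A1)--(A3) hold, $k\ge2$, and $Y\in\fV_k$ has compact support. There is a constant $C$, depending only on $f,g,p_*,Y,k$, such that for every admissible pair the measure $\mu$ has a PDF $p$ and
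\begin{equation}\label{main}
 \F_{Y,1/k}(p\|p_*)\le C\gamma .
\end{equation}
\end{thm}

For example, suppose that $\kappa\ge2$ and $\fV_\kappa(x)=\R^n$ on a closed cube $\mathcal C$. Applying \eqref{main} to cutoffs of the coordinate fields gives
\[
 \int_{\mathcal C}\int_{\mathcal C}\frac{(\sqrt{r(x)}-\sqrt{r(y)})^2}{|x-y|^{n+2/\kappa}}\,\rd x\,\rd y\le C\gamma ,
\]
so that $\sqrt r$ lies in the Sobolev space $H^{1/\kappa}$ on the cube. Theorem~\ref{th:main} rests on the following estimate, which involves no stochastic assumptions.

\begin{thm}\label{th:sub}
Let smooth vector fields $Z_0,\dots,Z_m$, $m\ge1$, satisfy the H\"ormander condition in an open set $O\subset\R^n$, and put $L:=\sum_{j=1}^mZ_j^2+Z_0$. Let $2\le q<\infty$ and $k\ge2$, and let $Y\in\fV_k$ have compact support in $O$. Then there is a constant $C$ with the following property. Suppose a finite nonnegative measure $\nu$ on $O$ and a map $b=(b_0,\dots,b_m)\in L^q(\nu)$ satisfy
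\begin{equation}\label{eq}
 L\nu=\sum_{j=1}^mZ_j(b_j\nu)+b_0\nu
\end{equation}
in the sense of distributions. Then $\nu$ has a density $r$, and $u:=r^{1/q}$ satisfies, for every constant $c\ge0$,
\begin{equation}\label{sub}
 \int_0^1\|u\circ\re^{tY}-u\|_{L^q(O)}^q\,\frac{\rd t}{t^{1+q/k}}
 \le C\int_O\big(r|b|^q+|u-c|^q\big)\rd x .
\end{equation}
\end{thm}

To obtain \eqref{main}, we must bound the last term by $\gamma$. The first step of the next lemma is an argument of Donsker and Varadhan \cite{DV}.

\begin{lem}\label{lem:osc}
Suppose (A1)--(A3) hold. For every ball $O$ there is a constant $C$ such that every admissible pair with $\mu=rp_*\rd x$ satisfies
\[
 \inf_{c\ge0}\int_O(\sqrt r-c)^2\rd x\le C\gamma .
\]
\end{lem}

\begin{proof}
Let $\mathsf P_t$ be the nominal semigroup, and let $\varphi$ be continuous and bounded, with $\inf\varphi>0$. The function $\psi_t:=\ln\mathsf P_t\varphi$ is bounded, is smooth for $t>0$, and solves $\partial_t\psi=\cL_*\psi+\frac12|g^\rT\nabla\psi|^2$. Put $\cL:=\cL_*+h^\rT g^\rT\nabla$. For $\chi\in C_c^\infty(\R^n)$, equation \eqref{fpk} and completion of the square in $\chi g^\rT\nabla\psi$ give
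\[
 0=\int\cL(\chi^2\psi)\rd\mu
 \le\int\Big(\chi^2\partial_t\psi+\frac12|\chi h+2g^\rT\nabla\chi|^2+\psi\cL(\chi^2)\Big)\rd\mu .
\]
Integrate over $0<t<1$, take $\chi=\chi_0(\cdot/R)$ with $\chi_0=1$ near the origin, and let $R\to\infty$. By (A1), the functions $g^\rT\nabla\chi$ and $\cL(\chi^2)/(1+|h|)$ tend to zero boundedly. Hence $\int\ln(\mathsf P_1\varphi/\varphi)\rd\mu\ge-\gamma$, and Jensen's inequality gives
\[
 \int\frac{\mathsf P_1\varphi}{\varphi}\,\rd\mu\ge\re^{-\gamma}.
\]
By almost everywhere approximation, this also holds for $\varphi:=\min(l,\max(1/l,\sqrt r))$ with $l>1$. Since $r(x)\varphi(y)/\varphi(x)\le r(x)+\sqrt{r(x)r(y)}$, dominated convergence as $l\to\infty$ yields
\[
 \iint\sqrt{r(x)r(y)}\,p_*(x)\pi_1(x,y)\,\rd x\,\rd y\ge\re^{-\gamma}.
\]
By the invariance of $p_*$, it follows that
\begin{equation}\label{dv}
 \iint\big(\sqrt{r(y)}-\sqrt{r(x)}\big)^2p_*(x)\pi_1(x,y)\,\rd x\,\rd y\le2(1-\re^{-\gamma})\le2\gamma .
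\end{equation}

Fix a point $y_0$. The functions $\int_{|x|<R}p_*(x)\pi_t(x,y)\rd x$ solve the nominal time-dependent FPKE and converge to $p_*(y)$ in $L^1_{\rm loc}$ as $R\to\infty$. By hypoellipticity and the closed graph theorem, the convergence is locally uniform in $t>0$ and $y$. Hence $\pi_1(x_0,y_0)>0$ for some $x_0$. Restricting \eqref{dv} to a neighbourhood of $(x_0,y_0)$ proves the assertion for a small ball around $y_0$. Finitely many such balls cover $\overline O$. The best constants $c$ for two overlapping balls differ by at most $C\sqrt\gamma$, so the assertion for $O$ follows by connectedness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $c_j:=\dv(p_*g_j)/p_*$. The nominal probability flux $U:=p_*(g_0-\frac12\sum_jc_jg_j)$ is divergence free. As in \cite[Section~5]{V}, for smooth $\varphi$,
\[
 \cL_*^\dagger(p_*\varphi)=\tfrac12\dv(p_*gg^\rT\nabla\varphi)-U^\rT\nabla\varphi .
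\]
Multiplying \eqref{fpk} by $2/p_*$, we find that $\nu:=\mu/p_*$ solves \eqref{eq} with
\[
 Z_j=g_j,\quad b_j=2h_j\quad(1\le j\le m),\qquad
 Z_0=2\sum_{j=1}^mc_jg_j-2g_0,\qquad b_0=2\sum_{j=1}^mc_jh_j .
\]
Since $[\fV_k,\fV_l]\subset\fV_{k+l}$, these fields define the same sets $\fV_k$ as $g_0,\dots,g_m$. Apply Theorem~\ref{th:sub} with $q=2$ in an arbitrarily large ball containing $\supp Y$. It shows that $\mu$ has a PDF. The functions $p_*$ and $c_j$ are bounded on the ball, so \eqref{sub} and Lemma~\ref{lem:osc} give \eqref{main}.
\end{proof}

\section{Integral Representation and Harnack Bound}\label{sec:rep}

We now turn to Theorem~\ref{th:sub}. Besides absolute continuity, it suffices to prove \eqref{sub} with the left-hand side restricted to small $t$ and to a neighbourhood of an arbitrary point $x_0\in O$. Indeed, finitely many such neighbourhoods cover $\supp Y$, and the range $t\le1$ is recovered from $\re^{tY}=(\re^{tY/l})^l$ and the triangle inequality.

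We use the lifting, approximation and parametrix theorems of Rothschild and Stein \cite[Theorems~4, 5, 8, 10]{RS}. For operators with drift, see \cite[Theorems~3.1--3.3, Lemma~3.9 and Section~4]{BZ}. The lifting theorem introduces new variables, and adds to each $Z_j$ a combination of derivatives in those variables. The product of $\nu$ with the Lebesgue measure solves the lifted equation \eqref{eq}. The field $Y$ lifts to the same combination of lifted commutators, and the lifted flow projects onto the original one. We may therefore work with the lifted objects, and we keep the same notation. The cited theorems give the following facts on a small bounded neighbourhood $\cU$ of $x_0$, with (R1) valid also near its closure.

\begin{itemize}
\item[(R1)] There are charts $\Theta(x,\cdot)$ centred at $x$ and depending smoothly on $x$, diagonal dilations $\delta_\rho$ whose exponents are positive integers with sum $Q\ge3$, and a homogeneous norm whose unit ball $\mB$ is the Euclidean one. The function $d(x,y):=\|\Theta(x,y)\|$ is a symmetric quasi-distance, and $|x-y|\le Cd(x,y)$. The \emph{rescaled chart} $\xi=\delta_{1/\rho}\Theta(x,\cdot)$ maps the $d$-ball $\cB(x,\rho)$ onto $\mB$, and the Lebesgue measure is comparable to $\rho^Q\rd\xi$. In this chart, $\rho^2Z_0,\rho Z_1,\dots,\rho Z_m$ converge in $C^\infty(\overline\mB)$ as $\rho\to0$, uniformly in $x$. The limits $\hat Z_0,\dots,\hat Z_m$ do not depend on $x$, satisfy the H\"ormander condition, and have $\hat Z_1(0)\ne0$.

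\item[(R2)] For an open set $\cU_1\Subset\cU$ containing $x_0$, there are operators $\cT_0,\cT_{m+1}$ such that $\varphi=\cT_0L\varphi+\cT_{m+1}\varphi$ in $\cU_1$ for smooth $\varphi$. These operators and $\cT_j:=\cT_0Z_j$, $1\le j\le m$, are integral operators. Their kernels are compactly supported in $\cU\times\cU$ and smooth off the diagonal. A product of the fields of weight $i\ge0$, applied to such a kernel in either variable, gives a function bounded by $C_id^{1-Q-i}$. The operators and their transposes act continuously on $C^\infty(\cU)$.
\end{itemize}

By duality, the identity in (R2) extends to distributions. Thus $\nu=\sum_{j=0}^m\cT_j(b_j\nu)+\cT_{m+1}\nu$ in $\cU_1$. The right-hand side is an integrable function, so $\nu$ is absolutely continuous near every point. With $K$ the row of the kernels, we obtain
\begin{equation}\label{rep}
 r(x)=\cT\Psi(x):=\int K(x,z)\Psi(z)\rd z,\qquad \Psi:=(rb,r),\qquad \cT(0,1)=1
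\end{equation}
almost everywhere in $\cU_1$. We discard the null set where the first identity fails or where $\int d(x,z)^{1-Q}|\Psi(z)|\rd z$ diverges.

Until the end of Section~\ref{sec:levels}, spatial integrals are over $\cU$ unless stated otherwise. Constants $C$ do not depend on $r,b,c$, or on the points, scales and levels involved. We put
\[
 \cE:=\int\big(r|b|^q+|u-c|^q\big)\rd x .
\]
By Vitali's covering lemma, the maximal operator $M\varphi(x):=\sup_\rho\rho^{-Q}\int_{\cB(x,\rho)\cap\cU}|\varphi|$ is bounded on $L^q(\cU)$. For $\alpha>0$ and $d=d(x,z)$, dyadic decomposition gives
\begin{equation}\label{max}
 \int_{d\le\rho}d^{\alpha-Q}|\varphi|\rd z\le C\rho^\alpha M\varphi(x),\qquad
 \int_{d>\rho}d^{-\alpha-Q}|\varphi|\rd z\le C\rho^{-\alpha}M\varphi(x).
\end{equation}

Choose a neighbourhood $\cU_0\Subset\cU_1$ of $x_0$, and $\zeta\in C_c^\infty(\cU_1)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\overline\cU_0$. All scales will be at most $\rho_0\le1$. We take $\rho_0$ so small that $\cB(x,\rho_0)\subset\cU_1$ for $x\in\supp\zeta$, and $\zeta=1$ on $\cB(x,\rho_0)$ for $x\in\cU_0$. The field $\rho^kY$ is bounded in the rescaled chart. After multiplying $Y$ by a small constant, we may therefore assume that $\re^{tY}x\in\cB(x,\rho)$ for $x\in\cU_0$ and $|t|\le\rho^k$. Write $\Phi_\rho:=\re^{\rho^kY}$.

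Fix $a>1$ so large that $d:=d(x,z)>a\rho$ makes $d(y,z)$ comparable to $d$ for all $y\in\cB(x,\rho)$. For such $z$ and $y$,
\begin{align}
 |\partial_\xi^\alpha K(y,z)|&\le C_\alpha(\rho/d)^{|\alpha|}d^{1-Q},\label{K1}\\
 |K(\Phi_\rho x,z)-K(x,z)|&\le C\rho^kd^{1-Q-k}\qquad(x\in\cU_0),\label{K2}
\end{align}
where $\xi$ is the rescaled coordinate of $y$. To see \eqref{K1}, first use the scale $\rho':=\min(d/a,\rho_0)$. At this scale $\partial_\xi^\alpha$ is a combination, with bounded coefficients, of products of the rescaled fields, so (R2) gives the bound $Cd^{1-Q}$. On passing to the scale $\rho$, each derivative gains at least the factor $\rho/\rho'$. The same argument applies to the second variable of $K$. Inequality \eqref{K2} follows by integrating $|YK|\le Cd^{1-Q-k}$ along the flow.

Fix an integer $N>q+1$ and define
\[
 \Gamma_\rho(x,z):=\frac{d(x,z)^{1-Q}}{\rho\,(1+d(x,z)/\rho)^N},\qquad
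 I_\rho(x):=\rho\int\Gamma_\rho(x,z)|\Psi(z)|\rd z .
\]
The integral of $\Gamma_\rho$ in either variable is at most $C$. The contribution of distant sources to \eqref{rep} is
\[
 H_{x,\rho}(y):=\int_{d(x,z)>a\rho}K(y,z)\Psi(z)\rd z,\qquad y\in\cB(x,\rho).
\]
Its direct estimate has a slowly decaying tail. Positivity of $r$ replaces that tail by the rapidly decaying one in $I_\rho$.

\begin{lem}\label{lem:H}
If $\rho_0$ is small enough, then for almost every $x\in\supp\zeta$ and all $\rho\le\rho_0$,
\[
 \|H_{x,\rho}\|_{C^1(\mB)}\le C\big(r(x)+I_\rho(x)\big),
\]
where the norm is taken in the rescaled chart.
\end{lem}

\begin{proof}
Put $\hat L:=\sum_j\hat Z_j^2+\hat Z_0$. For a polynomial $\Pi$ of degree less than $N$, with negative part $\Pi^-$, set
\[
 \mathcal S(\Pi):=|\Pi(0)|+\|\Pi^-\|_{L^1(\mB)}+\sup_\phi\Big|\int_\mB\phi\,\hat L\Pi\,\rd\xi\Big| ,
\]
where $\phi\in C_c^\infty(\mB)$ and $\|\phi\|_{C^2}\le1$. We claim that
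\begin{equation}\label{poly}
 \|\Pi\|_{C^2(\mB)}\le C\mathcal S(\Pi).
\end{equation}
The functional $\mathcal S$ is continuous and positively homogeneous on a finite-dimensional space. It therefore suffices to show that $\mathcal S(\Pi)=0$ implies $\Pi=0$.

In that case $\Pi(0)=0$, while $\Pi\ge0$ and $\hat L\Pi=0$ in $\mB$. Let $\xi_t$ be the diffusion generated by $\hat L$ and started at $0$, and let $\tau$ be its exit time from $\mB$. The nonnegative martingale $\Pi(\xi_{t\wedge\tau})$ starts at zero. Hence $\Pi$ vanishes on the support of the measure $G:=\E\int_0^\tau\re^{-t}\one\{\xi_t\in\cdot\}\rd t$. In $\mB$, the distribution $(1-\hat L^\dagger)G$ is the unit mass at the origin. Since $\hat Z_1(0)\ne0$, the measure $G$ is not concentrated at the origin, and by H\"ormander's theorem it has a smooth density elsewhere. Thus $\Pi$ vanishes on an open set, and \eqref{poly} follows.

Write $H=H_{x,\rho}$ and $I=I_\rho(x)$, and let $\Pi$ be the Taylor polynomial of $H$ at $\xi=0$ of degree $N-1$. By \eqref{K1} with $|\alpha|=N$, we have $\|H-\Pi\|_{C^1(\mB)}\le CI$. The difference $r-H$ is the part of \eqref{rep} over $d(x,z)\le a\rho$. Consequently,
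\[
 |r(x)-H(x)|+\|r-H\|_{L^1(\mB)}+\rho\|\Psi\|_{L^1(\mB)}\le CI ,
\]
where the norms use $\rd\xi$. As $r\ge0$, this gives $|\Pi(0)|\le r(x)+CI$ and $\|\Pi^-\|_{L^1}\le\|\Pi-r\|_{L^1}\le CI$. Next multiply \eqref{eq} by $\rho^2$ and test it against $\phi$ in the rescaled chart. The result is
\[
 \Big|\int_\mB\phi\,\rho^2L\Pi\,\rd\xi\Big|\le C\big(\|\Pi-r\|_{L^1(\mB)}+\rho\|\Psi\|_{L^1(\mB)}\big)\le CI .
\]
By (R1), replacing $\rho^2L$ with $\hat L$ costs $o(1)\|\Pi\|_{C^2}$ as $\rho\to0$, uniformly in $x$. For small $\rho_0$ this term is absorbed in \eqref{poly}, and we obtain $\|\Pi\|_{C^2}\le C(r(x)+I)$.
\end{proof}

\section{Large Increment Bound}\label{sec:jump}

Define
\[
 \eta(x,y):=r(x)\one\{r(x)>4r(y)\},\qquad
 \Lambda(x):=\int\frac{(1+|b(z)|)\,\eta(z,x)}{d(x,z)^{Q+q-1}}\,\rd z .
\]
The function $\Lambda$ measures the influence on $x$ of points where the density is much higher. Put $\omega:=\zeta^{Q+q}$. Since $\zeta$ is Lipschitz,
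\begin{equation}\label{omega}
 \omega(x)\le C\big(\omega(y)+d(x,y)^{Q+q}\big).
\end{equation}
Moreover, $\eta(x,y)\le C|u(x)-u(y)|^q\le C(|u(x)-c|^q+|u(y)-c|^q)$, and so
\begin{equation}\label{coarse}
 \iint\eta(x,y)\big(1+d(x,y)^{1-Q}\big)\rd x\,\rd y\le C\cE .
\end{equation}

\begin{lem}\label{lem:J}
The following bounds hold:
\[
 \iint\frac{\omega(x)\eta(x,y)}{d(x,y)^{Q+q}}\,\rd x\,\rd y\le C\cE,\qquad
 \int\omega\Lambda\,\rd x\le C\cE .
\]
\end{lem}

\begin{proof}
Let $x\in\supp\zeta$ and $d(x,y)<\lambda\rho$, where $0<\lambda<1$. The rescaled coordinate of $y$ has Euclidean norm at most $\lambda$. By Lemma~\ref{lem:H}, we have $|H_{x,\rho}(x)-H_{x,\rho}(y)|\le C\lambda(r(x)+I_\rho(x))$. The values of $|r-H_{x,\rho}|$ at $x$ and $y$ are at most $CI_\rho(x)$ and $CI_\rho(y)$. We can therefore fix $\lambda$ so that
\begin{equation}\label{harn}
 |r(x)-r(y)|\le\tfrac14r(x)+C\big(I_\rho(x)+I_\rho(y)\big).
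\end{equation}

Let $\theta>0$ be small and $\rho\le\rho_1:=\min(\rho_0,\theta/2)$. Constants depend on $\theta$ only where this is indicated. We have
\[
 \rho|\Psi|\le\theta r+G_\rho,\qquad G_\rho:=\rho\,r|b|\,\one\{\rho|b|>\theta/2\},
\]
and $r(z)\le4r(x)+\eta(z,x)$. Hence $I_\rho\le C\theta r+e_\rho$, where
\[
 e_\rho(x):=\int\Gamma_\rho(x,z)\big(\theta\eta(z,x)+G_\rho(z)\big)\rd z .
\]
If $r(x)>4r(y)$, the left-hand side of \eqref{harn} exceeds $\frac34r(x)$. For small $\theta$, it follows that
\begin{equation}\label{point}
 \eta(x,y)\le C\big(e_\rho(x)+e_\rho(y)\big)\qquad\text{for }x\in\supp\zeta,\quad d(x,y)<\lambda\rho .
\end{equation}

The function $\eta$ appears on both sides of \eqref{point}, with the small factor $\theta$ on the right. To absorb it we need a finite quantity. For $\epsilon>0$, put
\[
 w(\rho):=\frac{\rho^{1/2}}{(\rho+\epsilon)^{q+1/2}},\qquad
 J_\epsilon:=\iint\omega(x)\eta(x,y)\frac{w(d)}{d^Q}\,\rd x\,\rd y,\qquad d=d(x,y).
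\]
Then $J_\epsilon<\infty$, because $r$ and $d^{1/2-Q}$ are integrable. Also $w(\rho)\le\rho^{-q}$, the function $\rho^qw(\rho)$ increases, and $\rho^{-1/2}w(\rho)$ decreases. Splitting the integral at $\rho=d$ and using $N>q+1$, we obtain
\begin{equation}\label{wint}
 \int_0^\infty w(\rho)\Gamma_\rho(x,y)\frac{\rd\rho}\rho
 \le w(d)d^{1-Q}\Big(\int_0^d\Big(\frac\rho d\Big)^{N-q}\frac{\rd\rho}{\rho^2}
 +\int_d^\infty\Big(\frac\rho d\Big)^{1/2}\frac{\rd\rho}{\rho^2}\Big)
 \le C\frac{w(d)}{d^Q}.
\end{equation}

Multiply \eqref{point} by $\omega(x)w(\rho)\rho^{-Q-1}$ and integrate over $d(x,y)<\lambda\rho$, $\rho<\rho_1$. For pairs with $d\le\lambda\rho_1/2$, the range $d/\lambda<\rho<2d/\lambda$ gives at least a constant multiple of $w(d)d^{-Q}$ on the left. The other pairs contribute at most $C_\theta\cE$ to $J_\epsilon$, by \eqref{coarse}. Using \eqref{omega} for the term $e_\rho(y)$, we find
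\[
 J_\epsilon\le C_\theta\cE+C\int_0^{\rho_1}\!\!\int\big(\omega(x)+\rho^{Q+q}\big)e_\rho(x)\,\rd x\;w(\rho)\frac{\rd\rho}\rho .
\]
By \eqref{wint}, \eqref{omega} and \eqref{coarse}, the part of the last term that contains $\eta$ is at most
\[
 C\theta\iint\eta(z,x)\Big(\omega(x)\frac{w(d)}{d^Q}+d^{1-Q}\Big)\rd x\,\rd z\le C\theta J_\epsilon+C\cE ,
\]
where now $d=d(x,z)$. The part that contains $G_\rho$ is at most
\[
 C\int r|b|\int_{\theta/(2|b|)}^\infty\rho^{-q}\,\rd\rho\,\rd z\le C_\theta\int r|b|^q\rd z .
\]
Thus $J_\epsilon\le C\theta J_\epsilon+C_\theta\cE$, with constants independent of $\epsilon$. Fix $\theta$ with $C\theta\le\frac12$ and let $\epsilon\downarrow0$. Monotone convergence gives the first assertion.

For the second, use $d(1+|b|)\le C+d|b|\one\{d|b|>1\}$ in the definition of $\Lambda$. The constant term is covered by the first assertion, \eqref{omega} and \eqref{coarse}. The other term contributes at most
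\[
 \int r(z)|b(z)|\int_{d(x,z)>1/|b(z)|}d^{1-Q-q}\,\rd x\,\rd z\le C\int r|b|^q\rd z .\qedhere
\]
\end{proof}

\section{Level Decomposition and Subelliptic Estimate}\label{sec:levels}

The linear ingredient is a square function estimate. We prove it by the standard almost orthogonality argument (compare \cite{CJ}).

\begin{lem}\label{lem:lin}
For every $\varphi\in L^q(\cU,\R^{m+2})$,
\[
 \int_0^{\rho_0}\!\!\int_{\cU_0}|\cT\varphi(\Phi_\rho x)-\cT\varphi(x)|^q\,\rd x\,\frac{\rd\rho}{\rho^{1+q}}\le C\|\varphi\|_q^q .
\]
\end{lem}

\begin{proof}
Treat each component of $K$ separately. Let $S_\rho$ be the operator with the kernel
\[
 S_\rho(x,z):=\rho^{-1}\big(K(\Phi_\rho x,z)-K(x,z)\big),\qquad x\in\cU_0 .
\]
Since $k\ge2$, inequality \eqref{K2} gives $|S_\rho|\le C\rho\,d^{-1-Q}$ for $d=d(x,z)>a\rho$. For $d\le a\rho$, we bound the two terms separately. As $\Phi_\rho$ changes volumes by a bounded factor,
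\begin{equation}\label{S1}
 \int|S_\rho(x,z)|\rd x\le C,\qquad \int|S_\rho(x,z)|(1+d/\rho)^{1/2}\rd z\le C,\qquad |S_\rho1|\le C\rho .
\end{equation}
The last bound holds because the operators in (R2) map constants to smooth functions. We also have
\begin{equation}\label{S2}
 \int|S_\rho(x,z)-S_\rho(x,z')|\rd x\le C(\ell/\rho)^{1/2},\qquad\ell:=d(z,z').
\end{equation}
For $\ell\ge\rho$, this follows from \eqref{S1}. For $\ell<\rho$, split the integral at $d(x,z)=a'\rho^2/\ell$, with $a'$ a large constant. The outer part is at most $C\ell/\rho$ by the size bound on $S_\rho$. By \eqref{K1} in the second variable, $|K(x,z)-K(x,z')|\le C\ell d^{-Q}$ for $d>a\ell$. The inner part is therefore at most
\[
 \frac C\rho\int_{d\le C\rho^2/\ell}|K(x,z)-K(x,z')|\rd x\le C\frac\ell\rho\Big(1+\ln\frac\rho\ell\Big).
\]
This proves \eqref{S2}.

For $\sigma\le\rho$, the kernel of $S_\rho S_\sigma^*$ at $(x,x')$ equals
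\[
 \int\big(S_\rho(x,z)-S_\rho(x,x')\big)S_\sigma(x',z)\rd z+S_\rho(x,x')\,(S_\sigma1)(x').
\]
By \eqref{S1} and \eqref{S2}, its absolute value has integral at most $C(\sigma/\rho)^{1/2}$ in $x$. By \eqref{S1}, the integral in $x'$ is at most $C$. Schur's test gives $\|S_\rho S_\sigma^*\|_{2\to2}\le C(\sigma/\rho)^{1/4}$. A second application of Schur's test, in the scale variables, shows that $\varphi\mapsto S_\rho\varphi(x)$ is bounded from $L^2(\cU)$ to $L^2(\rd x\,\rd\rho/\rho)$. By \eqref{S1}, it is also bounded from $L^\infty$ to $L^\infty$. Interpolation completes the proof.
\end{proof}

For $l\in\mathbb Z$, put $t_l:=4^{l+1}$ and split the source in \eqref{rep} by setting
\[
 \Psi_l^+:=\big(rb\one\{r>t_l\},\ (r-t_l)^+\big),\qquad
 \Psi_l^-:=\Psi-\Psi_l^+,\qquad
 \Psi_l^0:=\Psi_l^--\big(0,\min(c^q,t_l)\big).
\]
By \eqref{rep}, the functions $\cT\Psi_l^-$ and $\cT\Psi_l^0$ differ by a constant in $\cU_1$.

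\begin{lem}\label{lem:levels}
The low parts satisfy $\sum_{l\in\mathbb Z}4^{l(1-q)}\|\Psi_l^0\|_q^q\le C\cE$.
\end{lem}

\begin{proof}
Summing two geometric series gives $\sum_l4^{l(1-q)}\min(\beta,t_l)^q\le C\beta$ for $\beta\ge0$. This settles the first block of $\Psi_l^0$, whose norm is at most $|b|\min(r,t_l)$. For the last component, let $\alpha\le\beta$ be the numbers $r(z)$ and $c^q$ in increasing order. We may assume $\beta>0$. Then
\[
 \min(\beta,t_l)-\min(\alpha,t_l)\le\Big(1-\frac\alpha\beta\Big)\min(\beta,t_l),\qquad
 \beta\Big(1-\frac\alpha\beta\Big)^q\le q^q\big(\beta^{1/q}-\alpha^{1/q}\big)^q .
\]
The last expression equals $q^q|u(z)-c|^q$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sub}]
We will show that
\begin{equation}\label{down}
 \int_0^{\rho_0}\!\!\int_{\cU_0}\big((u(x)-u(\Phi_\rho x))^+\big)^q\,\rd x\,\frac{\rd\rho}{\rho^{1+q}}\le C\cE .
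\end{equation}
The same bound for $-Y$ and a change of variables control the increments of the opposite sign, on a smaller neighbourhood and for small $\rho$. The substitution $t=\rho^k$ then gives the local form of \eqref{sub}.

Let $x\in\cU_0$ satisfy $4^{l-1}<r(x)\le4^l$, so that $4r(x)\le t_l<16r(x)$. Put $y:=\Phi_\rho x$ and suppose that $\Delta:=r(x)-r(y)\ge0$. Then $(u(x)-u(y))^q\le r(x)^{1-q}\Delta^q$. Moreover,
\begin{equation}\label{high}
 |\Psi_l^+(z)|\le(1+|b(z)|)\,\eta(z,x')\qquad\text{whenever } r(x')\le r(x).
\end{equation}
By \eqref{rep}, we have $\Delta\le\Delta_1+\Delta_2+\Delta_3$. Here $\Delta_1:=|\cT\Psi_l^0(y)-\cT\Psi_l^0(x)|$, while $\Delta_2$ and $\Delta_3$ are the absolute values of
\begin{equation}\label{highint}
 \int\big(K(y,z)-K(x,z)\big)\Psi_l^+(z)\rd z
\end{equation}
taken over $d(x,z)\le a\rho$ and over $d(x,z)>a\rho$, respectively. Since $\Delta\le r(x)$,
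\begin{equation}\label{three}
 (u(x)-u(y))^q\le C\Big(4^{l(1-q)}\Delta_1^q+\Delta_2+r(x)^{1-q}\min(\Delta_3,r(x))^q\Big).
\end{equation}
We estimate the contributions of the three terms to \eqref{down}.

\emph{The first term} contributes at most $C\cE$, by Lemmas~\ref{lem:lin} and \ref{lem:levels}.

\emph{The second term.} By \eqref{high}, we have $\Delta_2\le C(n_\rho(x)+n_\rho(y))$, where
\[
 n_\rho(x):=\int_{d(x,z)\le C\rho}d(x,z)^{1-Q}(1+|b(z)|)\,\eta(z,x)\,\rd z .
\]
Fubini's theorem gives $\int_0^\infty n_\rho\,\rho^{-1-q}\rd\rho\le C\Lambda$. In the term $n_\rho(y)$, we first change the variable from $x$ to $y$ at fixed $\rho$. As $\omega(x)=\omega(y)=1$, Lemma~\ref{lem:J} bounds the contribution by $C\cE$.

\emph{The third term.} By Lemma~\ref{lem:J}, we may assume $\Lambda(x)<\infty$. If $\Lambda(x)=0$, then $\Delta_3=0$. Otherwise, introduce the local scale
\[
 R:=\big(r(x)/\Lambda(x)\big)^{1/q}.
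\]
The scales $\rho\ge R$ contribute at most $r(x)\int_R^\infty\rho^{-1-q}\rd\rho\le\Lambda(x)$ at the point $x$.

Now let $\rho<R$, and write $d=d(x,z)$. Suppose first that $R\le\rho_0$. By \eqref{max}, \eqref{high} and the inequality $(1+d/R)^{-N}\le(R/d)^q$,
\[
 I_R(x)\le CR\big(M\Psi_l^0(x)+t_l\big)+R^q\Lambda(x)\le C\big(r(x)+R\,M\Psi_l^0(x)\big).
\]
The part of \eqref{highint} over $d>aR$ equals
\[
 H_{x,R}(y)-H_{x,R}(x)-\int_{d>aR}\big(K(y,z)-K(x,z)\big)\Psi_l^-(z)\rd z .
\]
Apply Lemma~\ref{lem:H} to the increment of $H_{x,R}$, recalling that $R^kY$ is bounded in the rescaled chart. Apply \eqref{K2} and \eqref{max} to the integral. Both are at most $C(\rho/R)^k(r(x)+R\,M\Psi_l^0(x))$ in absolute value. Using \eqref{K2} in the remaining region $a\rho<d\le aR$, we obtain
\begin{equation}\label{D3}
 \frac{\Delta_3}\rho\le C\int_{\rho<d\le CR}\Big(\frac\rho d\Big)^{k-1}\frac{|\Psi_l^+(z)|}{d^Q}\rd z
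 +C\Big(\frac\rho R\Big)^{k-1}\Big(\frac{r(x)}R+M\Psi_l^0(x)\Big).
\end{equation}
If $R>\rho_0$, then $d\le CR$ throughout $\cU$, and \eqref{D3} follows from \eqref{K2} alone. In both cases, \eqref{high} gives
\[
 \int_{d\le CR}d^{-Q}|\Psi_l^+|\rd z\le CR^{q-1}\Lambda(x)=Cr(x)/R .
\]
Since $k\ge2$, Minkowski's inequality shows that the norm of $\Delta_3/\rho$ in $L^q(\rd\rho/\rho)$, over $\rho<\min(R,\rho_0)$, is at most $C(r(x)/R+M\Psi_l^0(x))$. Altogether,
\[
 \int_0^{\rho_0}r(x)^{1-q}\min(\Delta_3,r(x))^q\frac{\rd\rho}{\rho^{1+q}}
 \le C\Big(\Lambda(x)+4^{l(1-q)}\big(M\Psi_l^0(x)\big)^q\Big).
\]
Integrate over $\cU_0\cap\{4^{l-1}<r\le4^l\}$ and sum over $l$. By the maximal inequality and Lemmas~\ref{lem:J} and \ref{lem:levels}, the result is at most $C\cE$. This proves \eqref{down}.
\end{proof}

\section{Optimality of the Order}\label{sec:sharp}

The order $1/k$ is optimal system by system, even for smooth localised noise drifts.

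\begin{thm}\label{th:sharp}
Under the conditions of Theorem~\ref{th:main}, suppose there is a point $x_0$ with $g(x_0)\ne0$ and $Y(x_0)\notin\fV_{k-1}(x_0)$. Let $1/k<s<1$. Then there is no constant $C$ such that $\F_{Y,s}(p\|p_*)\le C\gamma$ for all admissible pairs with $h\in C_c^\infty(\R^n,\R^m)$ and a smooth positive PDF $p$.
\end{thm}

\begin{proof}
We may assume $g_1(x_0)\ne0$. Choose $N\ge1$ with $\fV_{N+1}(x_0)=\R^n$. Say that a differential operator has weight at most $i$ if it is a combination, with smooth coefficients, of products of $g_0,\dots,g_m$ of weight at most $i$.

We first construct compactly supported perturbations of $p_*$. Near $x_0$, every smooth vector field is a combination of commutators of weight at most $N+1$. Expanding them into products and grouping by the last factor, we get
\[
 \operatorname{ad}_{g_1}^Ng_0=\mathsf D_0g_0+\sum_{j=1}^m\mathsf D_jg_j ,
\]
where $\mathsf D_0$ has weight at most $N-1$, and the other $\mathsf D_j$ have weight at most $N$. We also have the operator identity
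\[
 g_1^Ng_0=\sum_{i=0}^N\binom Ni(\operatorname{ad}_{g_1}^ig_0)\,g_1^{N-i}.
\]
Hence $\mathsf D:=g_1^N-\mathsf D_0$ satisfies $\mathsf D\cL_*=\sum_{j=1}^m\mathsf R_jg_j$, with operators $\mathsf R_j$ of weight at most $N+1$. Taking adjoints, we obtain
\begin{equation}\label{exact}
 \cL_*^\dagger\mathsf D^\dagger\phi=-\sum_{j=1}^m\dv\big(g_j\,\mathsf R_j^\dagger\phi\big)
\end{equation}
for every smooth $\phi$ supported near $x_0$.

Next we use coordinates adapted to the filtration $(\fV_i)$ at $x_0$ \cite{BS,He}. These are coordinates $x^1,\dots,x^n$ centred at $x_0$, with positive integer weights $w_1,\dots,w_n$, which have the following property. For $Z\in\fV_i$, the field $\rho^iZ$, written in the variables $\xi^l=x^l/\rho^{w_l}$, converges in $C^\infty_{\rm loc}$ to a field $\hat Z$ as $\rho\to0$. Moreover, $\hat Z(0)\ne0$ if $Z(x_0)\notin\fV_{i-1}(x_0)$, where $\fV_0:=\{0\}$. In our case $\hat g_1(0)\ne0$ and $\hat Y(0)\ne0$.

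Choose a nonzero test function $\phi(\xi)$ whose support lies in flow boxes for both $\hat g_1$ and $\hat Y$, and let $\phi_\rho$ be the corresponding function of $x$. Put
\[
 v_\rho:=\rho^N\mathsf D^\dagger\phi_\rho,\qquad
 a_\rho:=\rho^N(\mathsf R_j^\dagger\phi_\rho)_{1\le j\le m}.
\]
Then $|a_\rho|\le C/\rho$. In the variables $\xi$, the functions $v_\rho$ converge uniformly to $\hat v:=(-\hat g_1)^N\phi$. A nonzero function with compact support in a flow box is not constant along the flow. Therefore $\hat v\ne0$, and $\hat v\circ\re^{t\hat Y}\ne\hat v$ for $t$ in some interval of small positive numbers.

Fix $\epsilon>0$ so small that $\epsilon|v_\rho|\le p_*/2$ for all small $\rho$, and define
\[
 p_\rho:=\frac{p_*+\epsilon v_\rho}{1+\epsilon\int v_\rho\rd x},\qquad
 h_\rho:=-\frac{\epsilon a_\rho}{p_*+\epsilon v_\rho}.
\]
By \eqref{exact}, these form an admissible pair of the required kind. With $Q_0:=\sum_lw_l$, its entropy rate is at most $C\rho^{Q_0-2}$. In the variables $\xi$, the ratio $p_\rho/p_*$ converges uniformly to $1+\epsilon\hat v/p_*(x_0)$. The times $t$ of order $\rho^k$ in \eqref{F} therefore give $\F_{Y,s}(p_\rho\|p_*)\ge C^{-1}\rho^{Q_0-2ks}$. Since $ks>1$, the assertion follows as $\rho\to0$.
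\end{proof}

\section{Illustration for Linear Dynamics}\label{sec:lin}

Let $f(x)=Ax$ and $g(x)=B$. The superposition of trajectories then turns the local estimate into a global one. We do not require $A$ to be Hurwitz, and the noise drift may be nonlinear and time dependent.

\begin{thm}\label{th:lin}
Suppose $(A,B)$ is controllable, $2\le q<\infty$, and $v$ is a unit vector in the range of $[B,AB,\dots,A^iB]$, where $i\ge1$. Let $0<T_1<T_2<T$. Suppose that a measurable family of probability measures $\mu_t$ and a Borel map $h(t,x)$ in $L^q(\mu_t\,\rd t)$ satisfy
\[
 \partial_t\mu_t=\cL_*^\dagger\mu_t-\dv(Bh\mu_t),\qquad 0<t<T,
\]
in the sense of distributions. Then $\mu_t$ has a PDF $p_t$ for almost every $t$, and
\begin{equation}\label{lin}
 \int_{T_1}^{T_2}\!\!\int_0^\infty
 \frac{\|p_t^{1/q}(\cdot+\sigma v)-p_t^{1/q}\|_{L^q(\R^n)}^q}{\sigma^{1+q/(2i+1)}}\,\rd\sigma\,\rd t
 \le C\Big(1+\int_0^T\!\!\int|h|^q\rd\mu_t\,\rd t\Big),
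\end{equation}
where $C$ does not depend on $h$ or on the solution.
\end{thm}

\begin{proof}
In the variables $(t,x)$, the equation has the form \eqref{eq}. The fields $Z_1,\dots,Z_m$ are the columns of $B$, and
\[
 Z_0=-2\big(\partial_t+(Ax)^\rT\nabla\big),\qquad b_j=2h_j,\qquad b_0=2\operatorname{Tr}A .
\]
The columns of $A^lB$ are constant multiples of commutators of weight $2l+1$. Hence the H\"ormander condition holds, and $v\in\fV_{2i+1}$. Theorem~\ref{th:sub} shows that the PDFs exist.

Let $O:=(0,T)\times\{|x|<3\}$, and let $Y$ be $v$ multiplied by a cutoff in $C_c^\infty(O)$ that equals one on $[T_1,T_2]\times\{|x|\le2\}$. For every $z\in\R^n$, the function $p_t(x+\re^{tA}z)$ solves the same equation with the drift $h(t,x+\re^{tA}z)$. Apply \eqref{sub} to it with $c=0$, keeping only $T_1<t<T_2$ and $|x|<1$ on the left. Now integrate over $z$. As $\det\re^{tA}$ is bounded above and below on $[0,T]$, we obtain \eqref{lin} with $\sigma$ restricted to $(0,1)$. The range $\sigma\ge1$ contributes at most a constant, since $\|p_t^{1/q}\|_q=1$.
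\end{proof}

For $q=2$, the square root of the PDF thus has $1/(2i+1)$ derivatives in $L^2$ along every direction that the noise reaches through $i\ge1$ integrations.

\section{Langevin Dynamics Example}\label{sec:ex}

Consider a particle of unit mass with position $y\in\R^m$ and velocity $v\in\R^m$:
\[
 \rd y_t=v_t\rd t,\qquad \rd v_t=b(y_t,v_t)\rd t+\rd V_t .
\]
The Borel map $b$ is the total force, including friction, any potential and the noise drift. Let $\mu$ be a probability solution of the stationary FPKE with $b\in L^2(\mu)$. Then $\mu$ has a PDF $p$, and
\begin{equation}\label{kin}
 \big\|(-\Delta_y)^{1/6}\sqrt p\,\big\|_{L^2(\R^{2m})}^2\le C_m\int|b|^2\rd\mu ,
\end{equation}
where $C_m$ depends only on $m$.

To prove this, apply Theorem~\ref{th:lin} to the double integrator, with $h=b$, $q=2$ and $i=1$, in each position direction. By Plancherel's theorem, this gives \eqref{kin} with an additional constant on the right. The PDF $\lambda^{4m}p(\lambda^3y,\lambda v)$ solves the stationary FPKE with the force $\lambda b(\lambda^3y,\lambda v)$, and this scaling multiplies both sides of \eqref{kin} by $\lambda^2$. Letting $\lambda\to\infty$ removes the additional constant.

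For the damped oscillator $b=-\lambda^2y-\lambda v$, the invariant measure is Gaussian, with position variances $1/(2\lambda^3)$ and mean square force $m\lambda$. The squared position seminorm of order $s$ of $\sqrt p$ is proportional to $\lambda^{3s}$. Hence the two sides of \eqref{kin} have a constant ratio along this family, and no order $s>1/3$ is possible.

\section{Conclusion}\label{sec:conc}

Under (A1)--(A3), the relative entropy rate of the noise controls $1/k$ derivatives of the square root of the invariant PDF ratio along compactly supported fields of weight at most $k$, for every $k\ge2$. This order is optimal whenever the weight is exactly $k$ at a point where the dispersion matrix is nonzero. The result supplies the directions missing from \eqref{V} and needs no regularity of the noise drift. The constants are not explicit, and for general nonlinear systems they depend on the compactly supported field. We have not treated the range $1<q<2$ in Theorem~\ref{th:sub}.

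\begin{thebibliography}{99}

\bibitem{AAMN} D.Albritton, S.Armstrong, J.-C.Mourrat, and M.Novack, Variational methods for the kinetic Fokker--Planck equation, arXiv:1902.04037, 2019.

\bibitem{AIN} P.Auscher, C.Imbert, and L.Niebel, Weak solutions to Kolmogorov--Fokker--Planck equations: regularity, existence and uniqueness, arXiv:2403.17464, 2024.

\bibitem{AN} P.Auscher, and L.Niebel, Kinetic Sobolev spaces, arXiv:2603.17491, 2026.

\bibitem{BS} R.M.Bianchini, and G.Stefani, Graded approximations and controllability along a trajectory, \emph{SIAM J. Control Optim.}, vol. 28, 1990, pp. 903--924.

\bibitem{BKR} V.I.Bogachev, N.V.Krylov, and M.R\"ockner, Regularity of invariant measures: the case of non-constant diffusion part, \emph{J. Funct. Anal.}, vol. 138, 1996, pp. 223--242.

\bibitem{BPS} V.I.Bogachev, S.N.Popova, and S.V.Shaposhnikov, On $L^1$-estimates for probability solutions to Fokker--Planck--Kolmogorov equations, arXiv:1803.04568, 2018.

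\bibitem{BR} V.I.Bogachev, and M.R\"ockner, Regularity of invariant measures on finite and infinite dimensional spaces and applications, \emph{J. Funct. Anal.}, vol. 133, 1995, pp. 168--223.

\bibitem{Bo} F.Bouchut, Hypoelliptic regularity in kinetic equations, \emph{J. Math. Pures Appl.}, vol. 81, 2002, pp. 1135--1159.

\bibitem{BZ} M.Bramanti, and M.Zhu, $L^p$ and Schauder estimates for nonvariational operators structured on H\"ormander vector fields with drift, \emph{Anal. PDE}, vol. 6, 2013, pp. 1793--1855 (numbering as in arXiv:1103.5116).

\bibitem{CJ} M.Christ, and J.-L.Journ\'e, Polynomial growth estimates for multilinear singular integral operators, \emph{Acta Math.}, vol. 159, 1987, pp. 51--80.

\bibitem{DV} M.D.Donsker, and S.R.S.Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, \emph{Comm. Pure Appl. Math.}, vol. 28, 1975, pp. 1--47.

\bibitem{G} G.Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, \emph{Ann. Inst. Fourier}, vol. 13, no. 2, 1963, pp. 203--210.

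\bibitem{He} H.Hermes, Nilpotent and high-order approximations of vector field systems, \emph{SIAM Rev.}, vol. 33, 1991, pp. 238--264.

\bibitem{H} L.H\"ormander, Hypoelliptic second order differential equations, \emph{Acta Math.}, vol. 119, 1967, pp. 147--171.

\bibitem{IK} K.Ichihara, and H.Kunita, A classification of the second order degenerate elliptic operators and its probabilistic characterization, \emph{Z. Wahrsch. Verw. Gebiete}, vol. 30, 1974, pp. 235--254.

\bibitem{LL1} B.Li, and J.Lu, Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics, arXiv:2605.25083, 2026.

\bibitem{LL2} B.Li, and J.Lu, Space-time HWI inequalities and the Wasserstein current for kinetic equations, arXiv:2611.04831, 2026.

\bibitem{M} V.Maz'ya, \emph{Sobolev Spaces}, 2nd Ed., Springer, Heidelberg, 2011.

\bibitem{N} H.-M.Nguyen, Some new characterizations of Sobolev spaces, \emph{J. Funct. Anal.}, vol. 237, 2006, pp. 689--720.

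\bibitem{RS} L.P.Rothschild, and E.M.Stein, Hypoelliptic differential operators and nilpotent groups, \emph{Acta Math.}, vol. 137, 1976, pp. 247--320.

\bibitem{V} I.G.Vladimirov, Entropy bounds for invariant measure perturbations in stochastic systems with uncertain noise, arXiv:2305.12936, 2023.

\end{thebibliography}
\end{document}
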